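# How short can the panel be? Limits to dating a break in latent spillovers under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okui, Sun and Wang (2025) show that a break in a latent spillover network can be dated exactly when the number of periods $T$ grows faster than the number of units $N$. We determine how far this requirement can be relaxed. We assume boundedly many links per unit, bounded fourth moments, nondegenerate regressors, a break of fixed size, and a cross-section that is jointly strongly mixing. If the mixing coefficient at lag $g$ is bounded by $Ag^{-a}$, there is a sharp transition at $\log_2N=(a/2)(\log_2T)^2$. Below it, a clipped Lasso followed by a vote dates the break exactly. Above it, no estimator beats a random guess in the worst case, even with stationary regressors and independent Gaussian errors. Under the bound $A\exp(-cg^d)$ used by Okui, Sun and Wang, the critical $T$ is of order $(\log N)^{1/d}$ for $d<1$, $\log N\log\log N$ for $d=1$, and $\log N$ for $d>1$. Under $\beta$-mixing at any of these rates, it is of order $\log N$. The main tool is a sharp dimension threshold for the uniform law of large numbers for bounded, strongly mixing vectors.

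## 1 Introduction

The channels through which economic units affect one another are seldom observed, and a crisis or a reform can rearrange them. Okui, Sun and Wang (2025), henceforth OSW, study a panel regression in which each of $N$ outcomes depends on other units' covariates through a sparse, unknown network that changes at an unknown date. Their main theorem is super-consistency: the estimated date equals the true date with probability tending to one. Its rate conditions require $T/N\to\infty$. Since many panels are wide and short, we ask how many periods are actually needed.

The answer depends on the restriction placed on serial dependence. OSW assume that the entire cross-section is strongly mixing, with constants that do not depend on $N$. This raises two difficulties. First, a lower bound cannot simply use $N$ independent copies of a badly behaved mixing series, because the joint mixing coefficient may deteriorate with $N$. Second, the usual upper bound combines a tail inequality with a union bound, and so uses only the mixing of each series separately. Under polynomial mixing, that argument allows $N$ to grow only polynomially in $T$.

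We resolve both difficulties for models with boundedly many links per unit, bounded fourth moments, nondegenerate regressors and a break of fixed size. Assumptions 1–3 give the precise conditions, and the table summarizes the results.

| Bound on the mixing coefficient | Critical $T$ |
|---|---|
| $\alpha(g)\le Ag^{-a}$ | $\exp\{(1+o(1))\sqrt{(2\log 2)(\log N)/a}\}$ |
| $\alpha(g)\le Ae^{-cg^d}$, $d<1$ | order $(\log N)^{1/d}$ |
| $\alpha(g)\le Ae^{-cg}$ | order $\log N\log\log N$ |
| $\alpha(g)\le Ae^{-cg^d}$, $d>1$ | order $\log N$ |
| any of these bounds on $\beta(g)$ | order $\log N$ |

In the first row, the constant in the exponent is exact. In the other rows, exact dating is possible when $T$ is of larger order than the entry, and impossible when $T$ is a sufficiently small multiple of it. On the impossible side, even the break fraction cannot be estimated consistently.

The first row is our main result. Joint strong mixing at any polynomial rate permits more units than every power of $T$, although individual sample means may have only polynomial tails. It still permits far fewer units than $\beta$-mixing at the same rate. The choice between these two conditions, often treated as technical, therefore changes the necessary sample length by more than any power of $\log N$.

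Our work relates first to the literature on latent networks and structural breaks. Manresa (2016) estimates a constant sparse network by penalized regression, and Bai (2010) shows that a large cross-section can date a common mean break exactly. Rinaldo et al. (2021) and Cho and Li (2025) prove minimax lower bounds for breaks in high-dimensional regressions with independent observations. Cho, Kley and Li (2025) allow serial dependence in their upper bounds. Recent preprints study exact dating of sparse mean breaks (arXiv:2612.49789) and show that a logarithmic observation time is necessary and sufficient for recovering certain Hawkes networks (Linkerhägner et al., 2026). Our lower bounds differ in that the serial dependence itself sets the boundary.

A second strand concerns maxima of dependent averages. Under $\beta$-mixing, coupling transfers uniform laws from independent data (Nobel and Dembo, 1993; Yu, 1994; Deb and Mukherjee, 2024). Wong, Li and Tewari (2020) analyze the Lasso for strongly mixing Gaussian data and for $\beta$-mixing non-Gaussian data. A recent preprint treats empirical processes under geometric strong mixing (arXiv:2612.26461). For exponential rates, our upper bounds rest on the method of Merlevède, Peligrad and Rio (2009, 2011), and our contribution is to show that no estimator can do better. For polynomial rates, the standard tools are Fuk–Nagaev inequalities (Rio, 2017; Babii, Ghysels and Striaukas, 2024), which lead to polynomial dimension. To our knowledge, both sides of the threshold in the first row are new, also as a statement about the uniform law of large numbers.

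Section 2 sets up the model and Section 3 describes the estimator. Section 4 states the lower and upper bounds. Section 5 compares strong mixing with $\beta$-mixing, and Section 6 concludes. All proofs are in the appendix.

## 2 Econometric model

Let $x_t=(x_{1t},\dots,x_{Nt})'$. The model of OSW is
$$
y_{it}=\mu_i+x_t'\gamma_{i,B}\mathbf 1(t\le b)+x_t'\gamma_{i,A}\mathbf 1(t>b)+z_{it}\delta+u_{it},\qquad i\le N,\ t\le T. \tag{2.1}
$$
Here $\mu_i$ is a fixed effect, $\delta$ is the private effect, and $\gamma_{i,B},\gamma_{i,A}$ are the spillover effects before and after the breakpoint $b$. Write $W_{it}=(1,x_t',z_{it})'$ and $\theta_{i,R}=(\mu_i,\gamma_{i,R}',\delta)'$ for $R\in\{B,A\}$. The effect of the break on unit $i$ is $D_{it}=x_t'(\gamma_{i,A}-\gamma_{i,B})$.

We use three measures of dependence between the past of a sequence (dates up to $t$) and its future (dates from $t+g$), each maximized over $t$:

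- $\alpha(g)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over past events $E$ and future events $F$;
- $\rho(g)$ is the supremum of the correlation between a function of the past and a function of the future;
- $\beta(g)$ is the total variation distance between their joint law and the product of their laws.

We have $\alpha\le\rho$ and $\alpha\le\beta$. For the panel, these coefficients refer to the sequence $V_t=(x_{it},z_{it},u_{it})_{i\le N}$.

Logarithms are natural unless a base is shown. The $\ell_1$ and maximum norms are $|\cdot|_1$ and $|\cdot|_\infty$. For cross-sectional vectors, $\langle v,v'\rangle=N^{-1}\sum_iv_iv_i'$ and $\|v\|^2=\langle v,v\rangle$.

## 3 Estimation method

The breakpoint is known to lie in $[\tau T,(1-\tau)T]$ for a fixed $\tau\in(0,1/2)$. Put $n=\lfloor\tau T\rfloor$. The first $n$ periods, denoted $\mathcal T_B$, precede the break, and the last $n$ periods, denoted $\mathcal T_A$, follow it. We estimate one network on each set and then let every period vote for the network that fits it better. The only tuning parameter is a clipping level $L\ge1$.

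**Algorithm 3.1.**

**Step 1.** Clip $y_{it}$ and each entry of $W_{it}$ to $[-L,L]$, giving $\bar y_{it}$ and $\bar W_{it}$.

**Step 2.** With $\lambda=L^{-3/2}$, compute for each $i$ and $R$
$$
\hat\theta_{i,R}\in\arg\min_\theta\ \frac1{2n}\sum_{t\in\mathcal T_R}(\bar y_{it}-\bar W_{it}'\theta)^2+\lambda|\theta|_1 .
$$
Reset $\hat\theta_{i,R}$ to zero if its $\ell_1$ norm exceeds $L$.

**Step 3.** For each $t$, compute
$$
G_t=\frac1N\sum_{i=1}^N\Big[(y_{it}-\bar W_{it}'\hat\theta_{i,A})^2-(y_{it}-\bar W_{it}'\hat\theta_{i,B})^2\Big].
$$

**Step 4.** Let $\hat b$ maximize $\sum_{t\le b'}\operatorname{sign}(G_t)$ over $1\le b'<T$.

**Remark 1.** Following a penalized fit by an unpenalized dating step is the strategy of OSW. Clipping is a standard device for heavy tails (Fan, Wang and Zhu, 2021). The reset in Step 2 limits the damage from units whose regression fails, so only most of the $N$ regressions need to succeed. This matters for the exact constant.

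## 4 Asymptotic properties

### 4.1 Lower bound for breakpoint estimators

Fix a constant $M\ge4$.

**Assumption 1** (Data and parameters). For all $i$ and $t$:

(i) $E[W_{it}u_{it}]=0$.

(ii) The fourth moments of $x_{it}$, $z_{it}$ and $u_{it}$ are at most $M$.

(iii) The smallest eigenvalue of $E[W_{it}W_{it}']$ is at least $1/M$.

(iv) Each $\theta_{i,R}$ has at most $M$ nonzero entries, and $|\theta_{i,R}|_\infty\le M$.

Part (i) is the contemporaneous exogeneity of OSW, and (ii) weakens their exponential tail condition. Part (iii) is the condition they offer as sufficient for their compatibility assumption. The bounded degree in (iv) appears in their analysis of the private effect, while their breakpoint theorem allows growing degrees. We do not impose their Assumption 1(v), which bounds $W_{it}'W_{it}$ by a constant and is incompatible with (iii) for large $N$.

**Assumption 2** (Structural break). We have $\tau T\le b\le(1-\tau)T$ and, for all $t$:

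(i) $E\|D_t\|^2\ge1/M$.

(ii) $E\langle u_t,D_t\rangle^2\le M/N$ and $\operatorname{Var}(\|D_t\|^2)\le M/N$.

Part (i) and the first half of (ii) are assumed by OSW. The second half is not listed there, but a bound of this kind is used in their proof. It prevents the effect of the break from vanishing by chance in a given period.

**Assumption 3** (Mixing). The sequence $(V_t)$ satisfies $\alpha(g)\le\bar\alpha(g)$ for all $g\ge1$, where, for fixed positive constants, either
$$
\text{(P)}\quad\bar\alpha(g)=Ag^{-a}\qquad\text{or}\qquad\text{(E)}\quad\bar\alpha(g)=A\exp(-cg^d).
$$

Case (E) is Assumption 1(iii) of OSW. Let $\mathcal P$ be the set of all models (2.1) that satisfy Assumptions 1–3, and define
$$
\Lambda(T)=\begin{cases}\dfrac{a}{2\log2}(\log T)^2&\text{under (P)},\\[4pt] T^d&\text{under (E), }d<1,\\ T/\log T&\text{under (E), }d=1,\\ T&\text{under (E), }d>1.\end{cases}
$$
We classify sequences $(N,T)$ with $T\to\infty$ as follows. Here $\eta\in(0,1)$ is any fixed number, and $C_0$ is a sufficiently large constant depending only on $A$, $c$ and $d$.

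| | Below the boundary | Above the boundary |
|---|---|---|
| (P) | $\log N\le(1-\eta)\Lambda(T)$ | $\log N\ge(1+\eta)\Lambda(T)$ |
| (E) | $\log N=o(\Lambda(T))$ | $\log N\ge C_0\Lambda(T)$ |

**Theorem 4.1.** *Suppose that $(N,T)$ is above the boundary. There are models $P_{b,J}\in\mathcal P$, indexed by the admissible breakpoints $b$ and by $J\in\{1,\dots,N\}$, such that every estimator $\tilde b$ satisfies*
$$
\limsup\ \min_{b,J}P_{b,J}\big(|\tilde b-b|\le\varepsilon T\big)\le\frac{2\varepsilon}{1-2\tau}\qquad\text{for every }\varepsilon>0. \tag{4.1}
$$
*In particular, $\min_{b,J}P_{b,J}(\tilde b=b)\to0$. Likewise, $\min_{b,J}P_{b,J}(\tilde J=J)\to0$ for every estimator $\tilde J$.*

*Under $P_{b,J}$, every unit has one link, from unit $J$, whose coefficient changes from $1$ to $-1$. The errors are i.i.d. standard normal and independent of the regressors. At each date, the $x_{jt}$ are independent fair signs. Except in case (E) with $d=1$, the sequence $(V_t)$ is strictly stationary.*

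The right side of (4.1) is the success probability of a uniform random guess when the break is away from the ends of the admissible range. In the construction, the covariates of irrelevant units imitate the true source over spells of random length. Long spells are rare enough to respect the mixing bound for every $N$. Above the boundary they are still common enough that many dates have a unit which explains the outcomes equally well.

### 4.2 Consistency of the breakpoint estimator

The performance of Algorithm 3.1 is governed by
$$
\mathcal E(p,n)=\sup E\Big|\frac1n\sum_{t=1}^n\xi_t\Big|_\infty .
$$
The supremum is over all mean-zero sequences in $[-1,1]^p$, stationary or not, with $\alpha(g)\le\bar\alpha(g)$ for all $g$.

**Theorem 4.2.** *If $(p,n)$ is below the boundary, then $\mathcal E(p,n)\to0$. In case (P), moreover, $\mathcal E(p,n)\le n^{-\kappa}$ for large $n$, where $\kappa>0$ depends only on $a$ and $\eta$. If $(p,n)$ is above the boundary, then $\mathcal E(p,n)\to1$.*

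The constant in case (P) arises as follows. A coordinate with a large sum over an interval of length $\ell$ has large sums over two separated parts of that interval. Joint strong mixing forces the two sets of such coordinates to overlap in a proportion of about $\ell^{-a}$ at most. Each doubling of the interval thins the set by this factor, and
$$
\prod_{k\le\log_2n}2^{-ak}=2^{-(a/2+o(1))(\log_2n)^2}.
$$
The spells used in Theorem 4.1 attain this thinning rate at every scale, up to an arbitrarily small loss in the exponent.

**Theorem 4.3.** *Suppose that $N,T\to\infty$ below the boundary. Choose $L\to\infty$ with $L^8\mathcal E(N+2,n)\to0$. Such a choice exists, and $L=\log T$ works in case (P). Then Algorithm 3.1 satisfies*
$$
\inf_{P\in\mathcal P}P(\hat b=b)\to1\qquad\text{and}\qquad\sup_{P\in\mathcal P}\max_{i,R}E|\hat\theta_{i,R}-\theta_{i,R}|_1^2\to0 .
$$

Theorems 4.1 and 4.3 show that, uniformly over $\mathcal P$, three tasks share one boundary: dating the break exactly, estimating the break fraction consistently, and estimating a given unit's links consistently.

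## 5 Specification of the mixing condition

Let $\mathcal P^\beta\subset\mathcal P$ be the subclass in which $\beta(g)\le\bar\alpha(g)$ for all $g$. In this subclass the mixing rate no longer affects the order of the boundary.

**Theorem 5.1.** *Let $\bar\alpha$ be of type (P) or (E), and let $N,T\to\infty$. If $\log N=o(T)$ and $L$ diverges slowly enough, the conclusions of Theorem 4.3 hold over $\mathcal P^\beta$. If $\log_2N\ge(1+\eta)T$, the conclusions of Theorem 4.1 hold with models in $\mathcal P^\beta$.*

The upper bound follows from the classical coupling argument, and we state it for the comparison. For example, take $N=\lceil\exp\{(\log T)^3\}\rceil$. Exact dating is possible under $\beta$-mixing at every polynomial rate, however slow. Uniformly consistent dating is impossible under strong mixing at every polynomial rate, however fast.

## 6 Conclusion

For networks of bounded degree and breaks of fixed size, the condition $T/N\to\infty$ can be replaced by the much weaker conditions of Theorem 4.3. Theorem 4.1 shows that these are optimal, including the constant in case (P) and in order in case (E). The statements are asymptotic and worst-case, and we make no claim about small samples.

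Two questions remain. First, our example for $d=1$ has time-invariant marginals but is not stationary. We have not shown that the factor $\log\log N$ is necessary under stationarity. Second, it would be useful to know how the boundary moves when the break shrinks or the degrees grow.

# Supplementary appendix

The letter $C$ denotes constants that do not depend on the sample sizes or on the model within its class. Notation introduced inside a proof is local to that proof. We use the standard inequality $|\operatorname{Cov}(U,U')|\le4\alpha(g)\sup|U|\sup|U'|$ for a bounded function $U$ of the past and a bounded function $U'$ of the future. Other auxiliary results are collected in Appendix E.

## A Sign sequences with long runs

We control $\rho$ rather than $\alpha$, because $\rho$ is preserved when independent copies are stacked (Lemma E.1).

**Lemma A.1.** *Fix $\eta>0$. For each $T$ there is a random $\xi\in\{-1,1\}^T$ with the same law as $-\xi$ and with $\rho(g)\le\bar\alpha(g)$ for all $g$, such that $q_T=P(\xi_1=\dots=\xi_T=1)$ satisfies, for large $T$,*
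$$
\log(1/q_T)\le\begin{cases}(1+\eta/2)\Lambda(T)&\text{under (P)},\\ C_1\Lambda(T)&\text{under (E)}.\end{cases}
$$
*The constant $C_1$ depends only on $A$, $c$ and $d$. Except when $d=1$, $\xi$ is a segment of a strictly stationary sequence.*

We take $C_0=C_1+1$. For $d>1$, independent signs prove the lemma. The other cases need two constructions.

### A.1 Case (P), and case (E) with $d<1$

Let $\psi$ be concave and increasing on $[0,\infty)$, differentiable on $(0,\infty)$, with $\psi(0)=0$. Let $w$ be nondecreasing, with $w(0)=1$ and $w(m+n)\le w(m)w(n)$. Suppose that
$$
\Delta:=\sum_{n\ge1}e^{-\psi(n)}w(n)^2\le\tfrac12 .
$$
Divide the integers into spells by a stationary renewal process in which a spell is longer than $n$ with probability $e^{-\psi(n)}$. Write $f$ for the mass function of the spell length and $\bar\ell\in[1,3/2]$ for its mean. Give each spell an independent fair sign, and let $\xi_t$ be the sign of the spell containing $t$. We claim that
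$$
\rho(g)\le\Big(\sum_{n\ge g}n\,\psi'(n)^2e^{-2\{\psi(n)-\psi(n/2)\}}\Big)^{1/2}+\frac{4\sqrt\Delta}{w(g)}. \tag{A.1}
$$

Put $t'=t+g$. Let $X$ be the number of periods before $t$ in the spell of $t$, and let $Y$ be the number of periods after $t'$ in the spell of $t'$. Both have mass function $e^{-\psi(\cdot)}/\bar\ell$. Given $(X,\xi_t)$ and $(Y,\xi_{t'})$, the past and the future are independent, and the law of each depends only on its own pair. It therefore suffices to bound $E[\varphi(X,\xi_t)\chi(Y,\xi_{t'})]$ for centered $\varphi,\chi$ of unit variance. We split this expectation into two parts.

*Same spell.* The probability that $X=x$, $Y=y$ and both dates lie in one spell is $f(n+1)/\bar\ell$, where $n=x+y+g$. By the Cauchy–Schwarz inequality, this part is at most
$$
\Big(\sum_{x,y\ge0}f(n+1)^2e^{\psi(x)+\psi(y)}\Big)^{1/2}.
$$
Concavity gives $f(n+1)\le\psi'(n)e^{-\psi(n)}$ and $\psi(x)+\psi(y)\le2\psi(n/2)$. At most $n$ pairs $(x,y)$ correspond to each $n$. This yields the first term of (A.1).

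*Different spells.* The two signs are now independent, so we may replace $\varphi,\chi$ by their averages $\bar\varphi,\bar\chi$ over the sign. Let $v(n)$ be the probability that a spell starts $n$ periods after a given start, with $v(0)=1$ and $v(n)=0$ for $n<0$.

Suppose that the spell of $t$ continues for $i$ more periods and the spell of $t'$ began $j$ periods before $t'$. Together with $X=x$ and $Y=y$, this has probability
$$
f(x+i+1)\,v(g-1-i-j)\,f(y+j+1)/\bar\ell .
$$
Let $(X^*,I)$ and $(Y^*,I')$ be independent pairs, each with mass function $f(x+i+1)/\bar\ell$. All four variables have the same marginal law as $X$. Since $E\bar\varphi(X^*)=0$, this part of the expectation equals
$$
\bar\ell\,E\big[\bar\varphi(X^*)\bar\chi(Y^*)\{v(g-1-I-I')-1/\bar\ell\}\big]. \tag{A.2}
$$

Put $R(z)=\sum_{n\ge1}e^{-\psi(n)}z^n$. The renewal equation gives $\sum_nv(n)z^n=\{(1-z)(1+R(z))\}^{-1}$. Hence $v(n)$ is the $n$th partial sum of the coefficients $r_m$ of $1/(1+R)$, and $\sum_mr_m=1/\bar\ell$. Expanding $1/(1+R)$ as a geometric series and using the submultiplicativity of $w$ gives $\sum_{m\ge1}|r_m|w(m)\le2\Delta$. Thus
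$$
|v(n)-1/\bar\ell|\le2\Delta/w(n+1),\qquad n\ge0.
$$
The term in braces in (A.2) is therefore at most $2\Delta/w(g)$ in absolute value if $I=I'=0$. In all other cases, including $I+I'\ge g$, it is at most $w(I)w(I')/w(g)$. Its second moment is at most
$$
\frac{4\Delta^2+(1+\Delta)^2-1}{w(g)^2}\le\frac{5\Delta}{w(g)^2}.
$$
The Cauchy–Schwarz inequality now gives the second term of (A.1).

*Choice of $\psi$.* We have $q_T\ge\frac12P(X=T-1)\ge e^{-\psi(T)}/3$. Under (P), set $a'=a(1+\eta/4)$ and, for a large constant $B$,
$$
\psi(x)=\frac{a'}{2\log2}\log^2(1+x)+B\log(1+x),\qquad w(n)=(1+n)^a .
$$
This $\psi$ is concave when $B\ge a'/\log2$. For $n\ge1$, the quantity $\log\{(1+n)/(1+n/2)\}$ lies in $[\log(4/3),\log2]$ and is within $1/(1+n)$ of $\log2$. Consequently
$$
\psi(n)-\psi(n/2)\ge a'\log(1+n)+B\log(4/3)-C,
$$
with $C$ free of $B$. Also $\psi'(n)\le CB\log(1+n)/n$. Since $a'>a$, the first term of (A.1) is at most $CB(3/4)^Bg^{-a}$. Moreover, $\Delta\to0$ as $B\to\infty$. For a large fixed $B$ we obtain $\rho(g)\le Ag^{-a}$ for all $g$, and $\psi(T)=(1+\eta/4+o(1))\Lambda(T)$.

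Under (E) with $d<1$, take $\psi(x)=Bx^d$ and $w(n)=e^{cn^d}$. Then $\psi(n)-\psi(n/2)=B(1-2^{-d})n^d$. Both terms of (A.1), multiplied by $e^{cg^d}$, tend to zero uniformly in $g$ as $B\to\infty$. A large fixed $B$ again suffices. ∎

### A.2 Case (E) with $d=1$

We build laws $P_k$ on $\{-1,1\}^{2^k}$ recursively. Each step raises the probability of the two constant paths by a perturbation that vanishes when any one sub-block is integrated out.

*Construction.* Fix a large integer $k_0$. Put $e_k=\min(1,k_0/k)$, with $e_0=1$, and $c_k=2^ke_k$. For $k\le k_0$, let $P_k$ be uniform and set $\nu_k=0$.

For $k>k_0$, let $m$ be the power of two in $(k/12,k/6]$, and cut the block into $m$ sub-blocks of length $2^j=2^k/m$. For $S\subset\{1,\dots,m\}$, let $Q_S^\pm$ be the product law that uses $P_j$ on each sub-block in $S$ and the constant $\pm1$ on all other sub-blocks. Define
$$
\nu_k=\sum_\pm\sum_S(-1)^{|S|}Q_S^\pm,\qquad P_k=P_{k-1}\otimes P_{k-1}+e^{-c_k}\nu_k .
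$$
Integrating out any sub-block annihilates $\nu_k$, so $P_k$ has total mass one. It is also invariant under a global sign change. We show by induction that
$$
P_k\ge(1-2^{-k})P_{k-1}\otimes P_{k-1},\qquad P_k(\text{each constant path})\ge e^{-c_k}. \tag{A.3}
$$
Both statements are clear for $k\le k_0$. Let $k>k_0$ and $S\neq\emptyset$.

Start from the two halves, and repeatedly halve any dyadic block that strictly contains a sub-block in $S$. There are fewer than $m$ halvings, and by (A.3) each costs a factor of at most two. We end with the sub-blocks in $S$ and some dyadic blocks disjoint from them. There are at most $|S|$ of the latter of each length $2^i$, since the sibling of each contains a member of $S$. Apply the second part of (A.3) to these blocks. The sum of their exponents $c_i$ is at most
$$
c_k-\frac{|S|c_k}{m}+|S|\sum_{i<k}2^i(e_i-e_k).
$$
For $i\ge k/2$ we have $e_i-e_k\le2k_0(k-i)/k^2$, so these terms contribute at most $4c_k/k$ to the last sum. The remaining terms contribute at most $2^{k/2+1}\le c_k/k$. Since $1/m\ge6/k$, we obtain
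$$
Q_S^\pm\le2^m e^{c_k(1-|S|/k)}\,P_{k-1}\otimes P_{k-1}.
$$
The negative terms in $e^{-c_k}\nu_k$ thus total at most $2\cdot4^me^{-c_k/k}\le2^{-k}$ times $P_{k-1}\otimes P_{k-1}$. Keeping the two terms with $S=\emptyset$ proves (A.3). It also follows that, for every $S$, including the empty set,
$$
Q_S^\pm\le2^{m+1}e^{c_k(1-|S|/k)}P_k. \tag{A.4}
$$

Let $K=\lceil\log_2T\rceil$, and let $\xi$ consist of the first $T$ coordinates under $P_K$. Then $\log(1/q_T)\le c_K\le2k_0T/\log_2T$.

*Mixing.* Fix $t$ and $t'=t+g$. Let $B_l\subset\dots\subset B_K$ be the dyadic blocks that contain both dates, with $|B_k|=2^k$. Let $O_k$ be the product of the laws $P_i$ on the siblings of $B_i$, for $k\le i<K$. Telescoping gives
$$
P_K=P^*+\sum_{k=l}^Ke^{-c_k}\nu_k\otimes O_k,\qquad P^*=P_{l-1}\otimes P_{l-1}\otimes O_l .
$$
Under $P^*$ the past and the future are independent. For $k>k_0$, (A.3) gives $P_k\otimes O_k\le2P_K$.

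Let $\varphi$ and $\chi$ be functions of the past and the future with unit norm in $L^2(P_K)$. Consider the integral of $\varphi\chi$ against the $k$th term, for $k>k_0$. It vanishes if $g\ge2^{j+1}$, because a whole sub-block then lies strictly between $t$ and $t'$. Hence only indices with $c_k>k_0g/24$ contribute.

For such an index and a given $S$, form $S'$ by adding all sub-blocks after the one containing $t$. Form $S''$ by adding all sub-blocks before it. Then $|S'|+|S''|\ge m-1$. The law of $\varphi$ under $Q_S^\pm\otimes O_k$ is unchanged when $S$ is replaced by $S'$, and the law of $\chi$ is unchanged when $S$ is replaced by $S''$. By the Cauchy–Schwarz inequality and (A.4),
$$
\int|\varphi\chi|\,d(Q_S^\pm\otimes O_k)\le2^{m+2}\exp\Big\{c_k\Big(1-\frac{m-1}{2k}\Big)\Big\}.
$$
For large $k_0$, the $k$th term therefore contributes at most $2^{2m+3}e^{-c_k(m-1)/(2k)}\le e^{-c_k/30}$. Since $c_{k+1}-c_k\ge30$, summing gives
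$$
|E_{P_K}\varphi\chi-E_{P^*}\varphi\chi|\le\vartheta:=2e^{-k_0g/720}.
$$
Taking one function to be constant shows that $|E_{P^*}\varphi|$ and $|E_{P^*}\chi|$ are at most $\vartheta$ when $\varphi$ and $\chi$ are centered under $P_K$. Hence $\rho(g)\le\vartheta+\vartheta^2$. For large $k_0$ this is at most $Ae^{-cg}$ for all $g\ge1$. ∎

## B Proof of Theorem 4.1

*The models.* Put $r=(\log T)^{1/2}$ and $\pi=r/T$. A *slow path* starts from a fair sign and flips between $t$ and $t+1$ with probability $\pi$, independently over $t$. Take the following mutually independent objects:

- slow paths $\sigma,\sigma^{(1)},\dots,\sigma^{(N)}$;
- copies $\xi^{(1)},\dots,\xi^{(N)}$ of the sequence in Lemma A.1;
- independent fair signs $f_t$ and $z_{it}$, and independent standard normal errors $u_{it}$.

Products of paths are taken date by date. Let $\zeta_j=\sigma^{(j)}\xi^{(j)}$. Let $s^b_t$ equal $1$ for $t\le b$ and $-1$ afterwards. The model $P_{b,J}$ is
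$$
x_{Jt}=f_t,\qquad x_{jt}=f_t\sigma_t\zeta_{jt}\ \ (j\ne J),\qquad y_{it}=s^b_tx_{Jt}+u_{it}.
$$
At each date the $x_{jt}$ are independent fair signs, so $E[W_{it}W_{it}']$ is the identity. Also $D_{it}^2=4$ and $E\langle u_t,D_t\rangle^2=4/N$. Assumptions 1 and 2 hold, and $(V_t)$ is stationary whenever $\xi$ is.

To check Assumption 3, let $\mathcal S$ be the σ-field generated by all the slow paths. Given $\mathcal S$, the vector $V_t$ is a function of the date-$t$ values of independent sequences, each with $\rho\le\bar\alpha$. For a past event $E$ and a future event $F$, Lemma E.1 gives
$$
|P(E\cap F\mid\mathcal S)-P(E\mid\mathcal S)P(F\mid\mathcal S)|\le\bar\alpha(g).
$$
Each $\xi^{(j)}$ is symmetric under a sign change. Therefore $P(E\mid\mathcal S)$ depends only on the flips before $t$, and $P(F\mid\mathcal S)$ depends only on the flips after $t+g$. These two sets of flips are independent. Taking expectations gives $\alpha(g)\le\bar\alpha(g)$.

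*The source cannot be found.* Reveal the noiseless outcome $\tilde f=s^bf$, and put $\omega_{jt}=x_{jt}\tilde f_t$. The data are a function of $\omega$ and $(\tilde f,z,u)$. The latter triple is independent of $\omega$, and its law does not depend on $(b,J)$. We have
$$
\omega_J=s^b,\qquad\omega_j=s^b\sigma\zeta_j\quad(j\ne J).
$$
Let $\bar P_b$ be the average of $P_{b,J}$ over $J$. Let $Q_b$ be the law obtained by setting $\omega_j=s^b\sigma\zeta_j$ for every $j$.

Condition on $\sigma$ and multiply each $\omega_j$ by $s^b\sigma$. Under $Q_b$ this gives $N$ independent paths from the law $\nu$ of $\zeta_1$. Under $\bar P_b$, one uniformly chosen path is replaced by $\sigma$. The conditional likelihood ratio is
$$
\frac1{N\nu(\sigma)}\sum_{j=1}^N\mathbf 1(\zeta_j=\sigma),
$$
and its variance under $Q_b$ is at most $1/\{N\nu(\sigma)\}$.

With probability at least $1-1/r$, the path $\sigma$ has at most $2r$ flips. On that event, for large $T$,
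$$
\nu(\sigma)\ge\tfrac12q_T\pi^{2r}(1-\pi)^T\ge q_T\exp\{-3(\log T)^{3/2}\}.
$$
Above the boundary, Lemma A.1 shows that $\log(Nq_T)$ is at least a positive multiple of $\Lambda(T)$, which is of larger order than $(\log T)^{3/2}$. Thus $N\nu(\sigma)\to\infty$ in probability. The total variation distance between $\bar P_b$ and $Q_b$ therefore tends to zero, uniformly in $b$.

For a fixed $J$, the conditional likelihood ratio is at most $1/\nu(\sigma)$. Hence $N^{-1}\sum_JP_{b,J}(\tilde J=J\mid\sigma)\le1/\{N\nu(\sigma)\}$, which proves the statement about $\tilde J$.

*The break cannot be dated.* Under $Q_b$, the breakpoint enters only through the set $Z$ of flip dates of $s^b\sigma$. This is the flip set of $\sigma$ with the membership of $b$ reversed. Reveal $Z$, and let $Q_0$ be the corresponding law without the reversal. Then
$$
\frac{dQ_b}{dQ_0}=\frac{1-\pi}{\pi}\mathbf 1(b\in Z)+\frac{\pi}{1-\pi}\mathbf 1(b\notin Z)\le\frac{\mathbf 1(b\in Z)}{\pi}+2\pi .
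$$
Let $\mathcal B$ be the set of admissible breakpoints, and let $I$ range over intervals of length $2\varepsilon T$. It follows that
$$
\frac1{|\mathcal B|}\sum_{b\in\mathcal B}Q_b(|\tilde b-b|\le\varepsilon T)\le\frac{E_{Q_0}\max_I|Z\cap I|}{\pi|\mathcal B|}+2\pi .
$$
Divide $[0,T]$ into a fixed number $m$ of equal cells. Since $r\to\infty$, the number of flips in each cell, divided by $r$, converges in mean to $1/m$. An interval $I$ meets at most $2\varepsilon m+2$ cells, and $\pi|\mathcal B|=(1-2\tau+o(1))r$. Letting $T$ and then $m$ tend to infinity bounds the limit superior by $2\varepsilon/(1-2\tau)$.

A minimum is at most an average, so (4.1) follows. Letting $\varepsilon\to0$ gives the statement about exact dating. ∎

## C Proof of Theorem 4.2

Above the boundary, stack $p$ independent copies of the sequence in Lemma A.1. By Lemma E.1, the result is admissible. Some coordinate equals one at every date with probability at least $1-e^{-pq_n}\to1$. Hence $\mathcal E(p,n)\to1$.

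Below the boundary, put $K=\lceil\log_2n\rceil$ and extend the sequence by zeros to length $2^K$. This preserves the mixing bound.

### C.1 Case (P)

Choose $\kappa_0\in(0,1/6)$ so small that
$$
(15+4a)\kappa_0+\frac a2(1-\eta)<\frac a2(1-6\kappa_0)^2. \tag{C.1}
$$
Set $q=\lceil\kappa_0K\rceil$ and $H=K-6q$. For $0\le k\le H$, define
$$
h_k=2^{K-2q-k},\qquad s_k=(2^q-2k)h_k,\qquad S_k(I)=\Big\{j:\sum_{t\in I}\xi_{jt}\ge s_k\Big\}.
$$
Then $s_k=2s_{k+1}+2h_k$, and $s_{k+1}\ge h_k$ for large $n$. We show that $S_0((0,2^K])$ is empty with high probability.

*Splitting an interval.* Let $k<H$, let $I=(t_1,t_3]$ have endpoints in $h_k\mathbb Z$, and let $j\in S_k(I)$. Let $t_2>t_1$ be the first point of $h_k\mathbb Z$ at which the sum of $\xi_{jt}$ over $(t_1,t_2]$ reaches $s_{k+1}$. This sum is less than $s_{k+1}+h_k$. Hence $t_2+h_k<t_3$, and the sum over $(t_2+h_k,t_3]$ exceeds $s_{k+1}$. Thus $j$ belongs to both $S_{k+1}(I')$ and $S_{k+1}(I'')$, where
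$$
I'=(t_1,t_2],\qquad I''=(t_2+h_k,t_3].
$$
For any such triple of grid points in $[0,2^K]$, define the overlap
$$
o_k(t_1,t_2,t_3)=\frac{|S_{k+1}(I')\cap S_{k+1}(I'')|}{\sqrt{|S_{k+1}(I')|\,|S_{k+1}(I'')|}}\in[0,1],
$$
with $0/0=0$. There are at most $|I|/h_k$ possible values of $t_2$. So if $S_k(I)\ne\emptyset$, some $t_2$ satisfies
$$
1\le|S_k(I)|\le\frac{|I|}{h_k}\,o_k(t_1,t_2,t_3)\sqrt{|S_{k+1}(I')|\,|S_{k+1}(I'')|}. \tag{C.2}
$$

*Overlaps are small on average.* Call a triple *short* if $t_3-t_1\le2^{3q}h_k$. There are at most $2^{k+8q}$ short triples at level $k$. For a short triple, apply Lemma E.3 with $\ell=2^{3q}h_k$, $s=h_k$ and $g=2^{-4q}h_k$. A given coordinate belongs to $S_{k+1}(I')$ with probability at most
$$
\exp(-2^q/8)+8A\,2^{(3+4a)q}h_k^{-a},
$$
and likewise for $I''$. The first term is at most $2^{-aK}$ for large $n$. Since $I'$ and $I''$ are more than $h_k$ apart, Lemma E.2 gives $Eo_k\le C2^{(3+4a)q}h_k^{-a}$.

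By Markov's inequality, with probability at least $1-CK2^{-q}$,
$$
2^{-k}\sum_{\text{short triples}}o_k\le\vartheta_k:=2^{(12+4a)q}h_k^{-a}\qquad\text{for all }k<H. \tag{C.3}
$$
The sum runs over all short triples, so it also controls triples chosen from the data.

*Iteration.* Suppose that (C.3) holds and $S_0((0,2^K])\ne\emptyset$. Applying (C.2) repeatedly produces, at each depth $k\le H$, a family of $2^k$ disjoint intervals $I$ with $S_k(I)\ne\emptyset$. Let $F_k$ be the average of $\log_2|S_k(I)|$ over this family. Writing "avg" for the average over the same family, (C.2) gives
$$
F_k\le\operatorname{avg}\log_2(|I|/h_k)+\operatorname{avg}\log_2o_k+F_{k+1}.
$$
By disjointness, $\operatorname{avg}|I|/h_k\le2^{2q}$. Jensen's inequality bounds the first term by $2q$. Moreover, the fraction $\phi$ of the chosen triples that are short is at least $1-2^{-q}$.

The remaining triples have $\log_2o_k\le0$. The chosen triples are distinct, so Jensen's inequality and (C.3) give
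$$
\operatorname{avg}\log_2o_k\le\phi\log_2(\vartheta_k/\phi)\le(12+4a)q+1-(1-2^{-q})\,a\log_2h_k .
$$
Sum over $k<H$, using $F_0\ge0$, $F_H\le\log_2p$ and $\log_2h_k\ge H-k$. This yields
$$
0\le\log_2p+(15+4a)qK-(1-2^{-q})\frac{aH^2}2 .
$$
Since $\log_2p\le(1-\eta)aK^2/2$, this contradicts (C.1) for large $n$.

On the event (C.3), every coordinate sum is therefore less than $s_0\le2^{1-q}n$. The same argument applies to $-\xi$. Hence $\mathcal E(p,n)\le CK2^{-q}\le n^{-\kappa_0/2}$ for large $n$. ∎

### C.2 Case (E)

This is the dyadic argument of Merlevède, Peligrad and Rio (2009, 2011). We include it to cover all $d$ at once.

Take $1/n\le\lambda\le1/2$. Let $m_k\ge0$ be the maximum of $\log E\exp(\pm\lambda\sum_{t\in I}\xi_{jt})$ over both signs, all $j$, and all intervals with $|I|\le2^k$. Let $g_k$ be the smallest positive integer with $4\bar\alpha(g_k)e^{\lambda2^{k+1}}\le\lambda$. Then
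$$
g_k\le C\{(\lambda2^k)^{1/d}+\log^{1/d}(1/\lambda)\}.
$$
Split an interval of length at most $2^{k+1}$ into its first $2^k$ dates, the next $g_k$ dates, and the rest. Bounding the middle sum by $g_k$ and using the covariance inequality gives
$$
m_{k+1}\le\lambda g_k+\log(e^{2m_k}+\lambda)\le2m_k+2\lambda g_k .
$$
Start at $k_1=\lfloor\log_2\lambda^{-1/2}\rfloor$, where Hoeffding's lemma gives $m_{k_1}\le\lambda^24^{k_1}/2$. Iterating,
$$
\frac{m_K}{\lambda2^K}\le C\lambda^{1/2}\log^{1/d}(1/\lambda)+C\lambda^{1/d}\sum_{k<K}2^{k(1/d-1)} .
$$
In each of the three ranges of $d$, the last term is at most $C\{\lambda n/\Lambda(n)\}^{1/d}$. Choose $\lambda n=\{\Lambda(n)\log(2p)\}^{1/2}$. Below the boundary, $\lambda\to0$ and
$$
\mathcal E(p,n)\le\frac{\log(2p)+m_K}{\lambda n}\to0.\qquad∎
$$

## D Proofs of Theorems 4.3 and 5.1

If $(N,T)$ is below the boundary, so is $(N+2,n)$, with $\eta/2$ in place of $\eta$. Theorem 4.2 then gives the statements about the choice of $L$. Write $\mathcal E=\mathcal E(N+2,n)$.

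### D.1 Properties of the preliminary estimator

Fix $i$ and $R$ and drop these indices. Averages below are over $t\in\mathcal T_R$. Let $S$ be the support of $\theta$, and put
$$
v=\frac1n\sum_t\bar W_t(\bar y_t-\bar W_t'\theta),\qquad\hat\Sigma=\frac1n\sum_t\bar W_t\bar W_t',\qquad\Sigma=\frac1n\sum_tE[W_tW_t'] .
$$
Controlling all the entries of $\hat\Sigma-\Sigma$ would involve about $N^2$ averages and lose a factor of two in the boundary. We instead use a bounded number of approximate columns of $\Sigma^{-1}$, a device familiar from debiasing (Javanmard and Montanari, 2014).

Let $\epsilon=1/(16M)$, and let $\iota_j$ be the $j$th unit vector. For $j\in S$, let the nonrandom vector $\omega_j$ minimize $\omega'\Sigma\omega/2-\omega'\iota_j+\epsilon|\omega|_1$. The first-order condition gives $|\Sigma\omega_j-\iota_j|_\infty\le\epsilon$. Comparison with $\omega=0$ and Assumption 1(iii) give $|\omega_j|_1\le M/(2\epsilon)$.

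Clipping satisfies $|w-\bar w|\le|w|^3/L^2$. By Hölder's inequality, it changes the expected product of two variables with bounded fourth moments by at most $CL^{-2}$. Hence $|Ev|_\infty$ and $|(E\hat\Sigma-\Sigma)\omega_j|_\infty$ are at most $CL^{-2}$.

The vectors $v$ and $\hat\Sigma\omega_j$ are averages of functions of $V_t$ with $N+2$ entries, each bounded by $CL^2$. By the definition of $\mathcal E$ and Markov's inequality, for large $L$ the event
$$
|v|_\infty\le\lambda/2,\qquad|\hat\Sigma\omega_j-\iota_j|_\infty\le2\epsilon\ \ \text{for all }j\in S \tag{D.1}
$$
fails with probability at most $CL^{7/2}\mathcal E$.

Suppose that (D.1) holds, and let $h=\hat\theta-\theta$ before any reset. The Lasso first-order condition gives $|\hat\Sigma h|_\infty\le3\lambda/2$. Comparing the objective at $\hat\theta$ and at $\theta$ gives
$$
0\le v'h+\lambda(|h_S|_1-|h_{S^c}|_1),
$$
so $|h|_1\le4|h_S|_1$. For $j\in S$,
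$$
|h_j|=|\omega_j'\hat\Sigma h+(\iota_j-\hat\Sigma\omega_j)'h|\le C\lambda+2\epsilon|h|_1 .
$$
Since $|S|\le M$, we get $|h|_1\le C\lambda+|h|_1/2$, and hence $|h|_1\le C\lambda$. In particular, no reset occurs for large $L$.

If (D.1) fails, the reset ensures that $|\hat\theta-\theta|_1\le L+M^2$. Therefore, using $L^8\mathcal E\to0$,
$$
E|\hat\theta-\theta|_1^2\le CL^{-3}+CL^{11/2}\mathcal E\le CL^{-5/2}. \tag{D.2}
$$
This proves the second conclusion of Theorem 4.3.

### D.2 The vote

By (D.2), the event
$$
\Omega=\Big\{\frac{L^2}N\sum_{i,R}|\hat\theta_{i,R}-\theta_{i,R}|_1^2\le L^{-1/4}\Big\}
$$
has probability tending to one. On $\Omega$, for every $t$ and $R$, the vector of fitting errors $(\bar W_{it}'\hat\theta_{i,R}-W_{it}'\theta_{i,R})_{i\le N}$ has norm at most
$$
r_t:=L^{-1/8}+\sum_R\big\|\big((\bar W_{it}-W_{it})'\theta_{i,R}\big)_{i\le N}\big\| .
$$
The variable $r_t$ is a function of $V_t$ alone. Since $|w-\bar w|\le w^2/L$, we have $Er_t^2\le CL^{-1/4}$.

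Expanding the squares shows that on $\Omega$, both $G_t$ for $t\le b$ and $-G_t$ for $t>b$ are at least
$$
\|D_t\|^2-2|\langle u_t,D_t\rangle|-2r_t(2\|u_t\|+\|D_t\|)-r_t^2 .
$$
Let $E_t$ be the event that this expression is not positive. It depends only on $V_t$. By Assumptions 1 and 2 and Chebyshev's inequality, $P(E_t)\le\pi_T$ for a sequence $\pi_T\to0$ that does not depend on $t$ or on the model. On $\Omega$, period $t$ votes correctly unless $E_t$ occurs.

Suppose that $\Omega$ holds and $\hat b\ne b$. Then $E_t$ occurs in at least half of the periods in $(\min(\hat b,b),\max(\hat b,b)]$. So for some $k\ge0$, it occurs at least $2^k/4$ times among the sample periods in $(b-2^k,b]$, or among those in $(b,b+2^k]$.

For a given $k$ and side, Markov's inequality bounds the probability of this by $4\pi_T$. Once $\pi_T\le1/8$, Chebyshev's inequality also bounds it by
$$
C2^{-k}\Big(1+\sum_{g\le2^k}\bar\alpha(g)\Big),
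$$
which is summable in $k$ under both (P) and (E). By dominated convergence, the sum over $k$ of the smaller bound tends to zero. This proves Theorem 4.3. ∎

### D.3 Proof of Theorem 5.1

Let $\xi_t\in[-1,1]^p$ have mean zero and $\beta(g)\le\bar\alpha(g)$, and take $g\le n$. Berbee's (1979) coupling lemma gives, along each residue class modulo $g$, independent vectors $\xi_t^*$ with the same marginal laws and with $P(\xi_t\ne\xi_t^*)\le\beta(g)$. Hoeffding's maximal inequality, applied to each class, yields
$$
E\Big|\frac1n\sum_t\xi_t\Big|_\infty\le2\bar\alpha(g)+2\sqrt{g\log(2p)/n}.
$$
If $\log p=o(n)$, this tends to zero when $g$ diverges slowly enough. Sections D.1 and D.2 then apply with this bound in place of $\mathcal E$.

For the lower bound, run Appendix B with independent signs $\xi_t$, so that $q_T=2^{-T}$. The vectors $V_t$ are then independent over time, so $\beta(g)=0$. Also $\log(Nq_T)\ge\eta T\log2$, which is of larger order than $(\log T)^{3/2}$, as that proof requires. ∎

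## E Useful lemmas

**Lemma E.1** (Csáki and Fischer, 1963; see Bradley, 2005, Section 5). *If the pairs $(U_j,U_j')$, $j=1,\dots,p$, are independent, then the maximal correlation between $(U_j)_j$ and $(U_j')_j$ equals the largest of the maximal correlations within the pairs.*

The next lemma applies the dimension-free covariance inequality for strongly mixing Hilbert-space variables, which goes back to Dehling and Philipp (1982), to normalized indicator vectors.

**Lemma E.2.** *Let $S$ and $S'$ be random subsets of $\{1,\dots,p\}$, determined respectively by the past up to $t$ and by the future from $t+g$. Suppose that $P(j\in S)\le\pi$ and $P(j\in S')\le\pi$ for every $j$. Then, with $0/0=0$,*
$$
E\frac{|S\cap S'|}{\sqrt{|S|\,|S'|}}\le8\alpha(g)+\pi .
$$

*Proof.* Let $U=\mathbf 1_S/\sqrt{|S|}$ and $U'=\mathbf 1_{S'}/\sqrt{|S'|}$. Both take finitely many values in the Euclidean unit ball, and the left side is $E[U\cdot U']$.

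Grothendieck's inequality, whose real constant is less than two (Krivine, 1979), states that for every real matrix $(c_{kl})$ and all vectors $v_k,v_l'$ in the unit ball,
$$
\sum_{k,l}c_{kl}\,v_k\cdot v'_l\le2\max_{s_k,s'_l\in\{-1,1\}}\sum_{k,l}c_{kl}s_ks'_l .
$$
Take $c_{kl}=P(U=v_k,U'=v'_l)-P(U=v_k)P(U'=v'_l)$. Each sum on the right is the covariance of two signs, and so is at most $4\alpha(g)$. Hence $E[U\cdot U']\le8\alpha(g)+EU\cdot EU'$.

Finally, the Cauchy–Schwarz inequality gives $\sum_j(EU_j)^2\le\sum_jP(j\in S)\,EU_j^2\le\pi$, and likewise for $U'$. Thus $EU\cdot EU'\le\pi$. ∎

The last lemma is a simple bound of Fuk–Nagaev type; compare Rio (2017, Chapter 6).

**Lemma E.3.** *Let $\xi_t\in[-1,1]$ have mean zero, and let $g$ divide $\ell$. For every interval $I$ with $|I|\le\ell$ and every $s>0$,*
$$
P\Big(\sum_{t\in I}\xi_t\ge s\Big)\le\exp\Big(-\frac{s^2}{8g\ell}\Big)+\frac{8\ell\,\alpha(g)}s .
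$$

*Proof.* Let $m_t$ be the conditional mean of $\xi_t$ given the past up to $t-g$. Then $E|m_t|=\operatorname{Cov}(\xi_t,\operatorname{sign}m_t)\le4\alpha(g)$, so $P(\sum_{t\in I}m_t\ge s/2)\le8\ell\alpha(g)/s$.

Along each residue class modulo $g$, the variables $\xi_t-m_t$ form a martingale difference sequence with at most $\ell/g$ terms. Each term lies conditionally in an interval of length two. Hoeffding's lemma, followed by Hölder's inequality over the $g$ classes, gives
$$
E\exp\Big\{\lambda\sum_{t\in I}(\xi_t-m_t)\Big\}\le\exp(\lambda^2g\ell/2).
$$
Chernoff's bound at level $s/2$ completes the proof. ∎
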